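# Coverage of bootstrap prediction intervals in non-parametric regression: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kumar and Srivastava build a prediction interval by adding centered bootstrap fits to training residuals. Their main theorem states that the coverage error is $o(r^{-\gamma}\sqrt{\log\log r})$ whenever the model fitted to $r$ samples has mean square error $\mathcal O(r^{-2\gamma})$. In this paper, that statement is shown to be false as printed: the coverage can tend to zero. Two corrected forms, both at the full rate, are then derived from one elementary counting inequality. The first keeps the interval, adds three conditions, none of which can be omitted, and gives the sharper error $\mathcal O(r^{-\gamma})$. The second keeps the assumptions and modifies the interval. Neither proof uses consistency of the bootstrap.

## 1 Introduction

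The endpoints of a residual based prediction interval are empirical quantiles of perturbed copies of the noise. Its coverage therefore depends on how far the perturbations can move two quantiles. This distance can be bounded by counting, without approximating the distribution of the perturbations.

**1.1 Previous work** Related results on prediction intervals are reviewed first, followed by the sources of the techniques used here.

**1.1.1 Prediction intervals** The interval studied here and the claimed rate are due to Kumar and Srivastava [6, Theorem 4.1]. Their argument approximates the distributions of the model error and of the noise in the supremum norm, convolves the approximations, and passes to quantiles. We know of no other proof of this rate.

It is well known that training residuals can give intervals that are too short [7]. Barber et al. [3, Theorem 2] give an example with zero coverage, and Mougan and Nielsen [10] report large coverage errors for the interval of [6] with tree based models. Belkin, Rakhlin and Tsybakov [4] show that a model can interpolate the data and still converge at the optimal rate. Our first counterexample combines these observations.

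The closest positive results are those of Steinberger and Leeb [11] and Amann, Leeb and Steinberger [1], who prove the validity of leave-one-out intervals for stable algorithms. The bounded density condition used below also appears in [11].

**1.1.2 Perturbed quantiles** A quantile can be controlled by counting the entries that move by more than a fixed amount; see, for example, [5, Appendix A.3]. Here the movement of each entry is compared instead with its own distance from the target level. This idea is borrowed from the analysis of plug-in classifiers under a margin condition [2]. Adding uniform noise to regularize quantiles is also a known device [8].

**1.2 Contribution** Theorem 4.1 of [6] cannot be proved as printed, and counterexamples are given in Theorem 4.3 below. Its conclusion is proved for the original interval under three further conditions in Theorem 4.1, and for a modified interval without them in Theorem 4.2. The only ingredients are the counting inequality of Lemma A.1, the Markov and Chebyshev inequalities, and the standard bound on the empirical distribution of iid uniform variables. No lemma of [6] is used.

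Sections 2 and 3 describe the model, the interval and the assumptions. Section 4 contains the proofs and the counterexamples. Section 5 draws the consequences for anomaly detection, and Section 6 concludes.

## 2 Preliminaries

As in [6], the observations follow the model

$$y_j=\psi(x_j)+\epsilon_j,\qquad j=0,1,2,\dots,\tag{2.1}$$

where $\psi:\mathbb R^d\to\mathbb R$ is smooth. The test input $x_0$ is fixed and the training inputs $x_1,x_2,\dots$ are iid. The noise variables $\epsilon_0,\epsilon_1,\dots$ are iid and independent of the inputs, with mean $0$ and variance $\sigma^2<\infty$. The training pairs have a joint density, so the distribution function $H$ of the noise is continuous. The training set is $R(r)=\{(x_j,y_j):1\le j\le r\}$.

**2.1 Notation** Write $\check y_Z$ for the model fitted to a data set $Z$, and put $\hat y_r=\check y_{R(r)}$ and $\eta_r=\psi-\hat y_r$.

A number $q$ is a *$\tau$-quantile* of a finite list if a fraction at least $\tau$ of the entries are $\le q$ and a fraction at least $1-\tau$ are $\ge q$. Any such number may be chosen. Applying a non-decreasing function to $q$ and to the list preserves this property.

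The variables $U_j=H(\epsilon_j)$, $1\le j\le r$, are iid uniform on $[0,1]$. Their empirical distribution function $F_r$ satisfies the Dvoretzky–Kiefer–Wolfowitz inequality [9],

$$\Pr\Big\{\sup_{u\in[0,1]}|F_r(u)-u|>z\Big\}\le 2e^{-2rz^2},\qquad z>0.\tag{2.2}$$

Let $D$ be twice this supremum. An interval of length $\ell$ then contains a fraction at most $\ell+D$ of the $U_j$. Integrating (2.2) gives $\mathbb ED\le\sqrt{2\pi/r}$.

**2.2 Problem statement** Fix $\alpha\in(0,1)$. The *coverage* of an interval is the probability that it contains $y_0$. The task is to bound the difference between the coverage and $1-\alpha$.

## 3 Regression models

**3.1 Regularity assumptions** The following is assumed in [6, Section 3.1].

**(A0)** The fit $\check y_Z(x)$ is a deterministic, continuous function of $Z$, the sequence $\hat y_r(x)$ converges, and $\mathbb E\,\eta_r(x)^2=\mathcal O(r^{-2\gamma})$ for some $0<\gamma\le1/2$.

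Since [6] uses this bound across the input space, its constant is taken to be the same at $x_0$ and at all $x$ in the support of the inputs. The counterexamples satisfy this uniform reading, and hence also the pointwise one.

**3.2 Bootstrapping** Draw $t=\lceil r^\gamma\rceil$ independent resamples $B_1,\dots,B_t$ of size $r$ from $R(r)$, with replacement. Following [6, Algorithm 1], set

$$m_i=\check y_{B_i}(x_0)-\frac1t\sum_{k=1}^t\check y_{B_k}(x_0),\qquad o_j=y_j-\hat y_r(x_j).$$

Let $C_\tau$ be a $\tau$-quantile of the list $C$ of all $tr$ sums $m_i+o_j$. The prediction interval is

$$I_{\alpha,r}(x_0)=\hat y_r(x_0)+(C_{\alpha/2},\,C_{1-\alpha/2}).$$

**3.3 Formal problem statement** Let $a_r(\gamma)=r^{-\gamma}\sqrt{\log\log r}$. The claim of [6] is that (A0) implies

$$\lim_{r\to\infty}\frac{\Pr\{y_0\in I_{\alpha,r}(x_0)\}-(1-\alpha)}{a_r(\gamma)}=0.\tag{3.3}$$

However, (A0) concerns only a fit to iid data, evaluated at a fixed input. It does not control the effect of a small shift on the coverage, a fit to a resample, or a fit at its own training inputs. These three gaps are filled by the following conditions.

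**(A1)** The noise density is bounded by a constant $L$.

**(A2)** $\mathbb E|m_1|=\mathcal O(r^{-\gamma})$.

**(A3)** $\mathbb E[\eta_r(x_j)^2\mid\epsilon_j]\le\kappa\, r^{-2\gamma}(1+\epsilon_j^2)$ for a constant $\kappa$ and all $1\le j\le r$.

Because $\mathbb E|m_1|\le2\,\mathbb E|\check y_{B_1}(x_0)-\psi(x_0)|$, condition (A2) holds whenever a bootstrap fit attains the rate in (A0). Lemma A.2 verifies (A0), (A2) and (A3) for kernel regression.

## 4 Prediction intervals

Put $\delta_j=o_j-\epsilon_j$, so that the entries of $C$ are $\epsilon_j+m_i+\delta_j$. Assume (A1), and let $s>0$ satisfy, for all $i$ and $j$,

$$\begin{gathered}\mathbb E|\eta_r(x_0)|\le s,\qquad\mathbb E|m_i|\le s,\qquad\mathbb E|\delta_j|\le s,\\ \mathbb E[\delta_j^2\mid\epsilon_j]\le s^2\quad\text{on the event }\{\alpha/4\le U_j\le1-\alpha/4\}.\end{gathered}\tag{4.4}$$

The computation in Section 4.1 does not use how $m_i$ and $o_j$ were produced. They may depend on one another and on $\epsilon_1,\dots,\epsilon_r$ in any way, provided that $\epsilon_0$ is independent of $(\hat y_r(x_0),C)$.

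**4.1 Error analysis** Fix $\tau\in\{\alpha/2,1-\alpha/2\}$. For each of the two perturbations, we count the entries for which it is large compared with $|U_j-\tau|$.

**4.1.1 Model error** Let $N_m$ be the fraction of pairs $(i,j)$ with $|U_j-\tau|<2L|m_i|$. For each $i$, this confines $U_j$ to an interval of length $4L|m_i|$. Hence

$$\mathbb EN_m\le4Ls+\mathbb ED.$$

**4.1.2 Observation error** Let $N_o$ be the fraction of indices $j$ with $|U_j-\tau|<2L|\delta_j|$. If $|U_j-\tau|>\alpha/4$, this requires $|\delta_j|>\alpha/(8L)$, and Markov's inequality applies. Otherwise $\alpha/4\le U_j\le1-\alpha/4$, and Chebyshev's inequality applies conditionally on $\epsilon_j$. Since $U_j$ is uniform,

$$\mathbb EN_o\le\frac{8Ls}{\alpha}+\int_{\mathbb R}\min\Big\{1,\frac{(2Ls)^2}{z^2}\Big\}\,dz=\frac{8Ls}{\alpha}+8Ls.$$

**4.1.3 Total error** The number $H(C_\tau)$ is a $\tau$-quantile of the list $V_{ij}=H(m_i+o_j)$, and (A1) gives $|V_{ij}-U_j|\le2L\max\{|m_i|,|\delta_j|\}$. Lemma A.1, applied to the $tr$ pairs $(U_j,V_{ij})$, therefore gives $|H(C_\tau)-\tau|\le2(N_m+N_o+D)$. Taking expectations,

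$$\mathbb E|H(C_\tau)-\tau|\le\frac{40Ls}{\alpha}+4\sqrt{\frac{2\pi}{r}}.\tag{4.5}$$

Now $y_0-\hat y_r(x_0)=\epsilon_0+\eta_r(x_0)$, so the conditional coverage given $(\hat y_r(x_0),C)$ is

$$\Pi=H\big(C_{1-\alpha/2}-\eta_r(x_0)\big)-H\big(C_{\alpha/2}-\eta_r(x_0)\big).$$

Deleting $\eta_r(x_0)$ changes this expression by at most $2L|\eta_r(x_0)|$. Using (4.5) at both levels, we obtain

$$\mathbb E\,|\Pi-(1-\alpha)|\le\frac{82Ls}{\alpha}+\frac{21}{\sqrt r}.\tag{4.6}$$

**4.2 Coverage of the prediction interval** Both corrected theorems follow from (4.6).

**THEOREM 4.1.** *Under (A0)–(A3),*

$$\Pr\{y_0\in I_{\alpha,r}(x_0)\}=1-\alpha+\mathcal O(r^{-\gamma}).$$

*In particular, (3.3) holds.*

*Proof.* Here $\delta_j=\eta_r(x_j)$. The noise has finite variance and the set $\{e:\alpha/4\le H(e)\le1-\alpha/4\}$ is bounded, so (4.4) holds with $s=\mathcal O(r^{-\gamma})$. The coverage equals $\mathbb E\Pi$ and $\gamma\le1/2$, so (4.6) gives the result. ∎

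The three added conditions can also be enforced by the construction of the interval. In Algorithm 1, a vanishing jitter replaces (A1), clipping replaces (A2), and leave-one-out residuals replace (A3).

> **Algorithm 1** Modified prediction interval ($r\ge3$)
>
> 1. Set $h=(\log\log r)^{-1/4}$. Draw $z_0,\dots,z_r$ iid uniform on $[-h/2,h/2]$, independently of everything else.
> 2. Let $m_i'$ be $m_i$ clipped to $[-1/t,1/t]$.
> 3. Let $o_j'=y_j-\hat y^{(-j)}(x_j)+z_j$, where $\hat y^{(-j)}$ is fitted to $R(r)$ without its $j$th pair.
> 4. Let $C'_\tau$ be a $\tau$-quantile of the sums $m_i'+o_j'$.
> 5. Return $I'_{\alpha,r}(x_0)=\hat y_r(x_0)-z_0+(C'_{\alpha/2},\,C'_{1-\alpha/2})$.

**THEOREM 4.2.** *Under (A0) alone,*

$$\Pr\{y_0\in I'_{\alpha,r}(x_0)\}=1-\alpha+\mathcal O\big(r^{-\gamma}(\log\log r)^{1/4}\big).$$

*In particular, (3.3) holds for $I'_{\alpha,r}(x_0)$.*

*Proof.* The variables $\epsilon_j'=\epsilon_j+z_j$ are iid with density at most $1/h$. The interval covers $y_0$ exactly when $\epsilon_0'+\eta_r(x_0)\in(C'_{\alpha/2},C'_{1-\alpha/2})$. The perturbation $o_j'-\epsilon_j'=\psi(x_j)-\hat y^{(-j)}(x_j)$ is independent of $\epsilon_j'$. Its second moment is $\mathcal O(r^{-2\gamma})$ by (A0), because $x_j$ is independent of $\hat y^{(-j)}$. Finally, $|m_i'|\le r^{-\gamma}$. Thus (4.6) applies to the primed variables with $L=1/h$ and $s=\mathcal O(r^{-\gamma})$. ∎

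The modification does not widen the interval in the limit. The distribution function of $\epsilon_j'$ tends uniformly to $H$, so (4.5) gives $H(C'_\tau)\to\tau$ in probability. When the two noise quantiles are unique, the endpoints therefore converge in probability to the ideal values $\psi(x_0)+H^{-1}(\tau)$.

**4.3 Counterexamples** It remains to show that a correction was needed.

**THEOREM 4.3.** *Let $\alpha\in(0,1)$ and $\gamma\in(0,1/2]$. For each of (A1), (A2) and (A3), there is a model that satisfies (A0) and the other two conditions, but violates (3.3). Without (A3) the coverage can tend to $0$, and without (A2) it can tend to $1$.*

The proof consists of three examples. In all of them the inputs are uniform on $[0,1]$, $\psi=0$ and $x_0=1/2$. For a data set $Z$ of size $r\ge2$, put

$$\phi(z)=(1-r^4|z|)_+,\qquad\Delta(Z)=\min_{k\ne l}|x_k-x_l|.$$

The event $G_x=\{\min_{1\le j\le r}|x-x_j|<r^{-4}\}$ has probability at most $2r^{-3}$. The event $G=\{\Delta(R(r))<r^{-4}\}$ has probability at most $r^{-2}$. These bounds are summable, so the convergence in (A0) will hold almost surely.

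**4.3.1 Interpolating model** Let the noise be uniform on $[-1,1]$, so that (A1) holds. Let $g_Z$ be the mean of the responses in $Z$, and define

$$\check y_Z(x)=g_Z+\frac{\sum_l\phi(x-x_l)(y_l-g_Z)}{\max\{1,\sum_l\phi(x-x_l)\}}.$$

This is continuous in $(Z,x)$. It is a convex combination of responses, and so is bounded by $1$. Off $G_x$, the fits at $x$ to the training set and to every resample equal the corresponding means. These means have second moment at most $2\sigma^2/r$. Hence (A0) and (A2) hold.

Off $G$, every residual $o_j$ is zero. Since $\mathbb E|m_1|\to0$, the fraction of entries of $C$ outside any fixed neighborhood of $0$ tends to $0$ in probability. So does the length of the interval. By (A1), the coverage tends to $0$.

The choice $\psi=0$ is not essential. If $g_Z$ is replaced by the kernel fit of Lemma A.2, the same argument applies to every Hölder continuous $\psi$, with the value of $\gamma$ given there.

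**4.3.2 Model sensitive to ties** Keep the same noise, and let $\check y_Z(x)=\phi(\Delta(Z))\sum_ly_l$. The fit $\hat y_r$ is constant in $x$ and vanishes off $G$. As $G$ is independent of the noise, $\mathbb E[\hat y_r^2\mid\epsilon_j]\le r^{-2}\cdot r$. Hence (A0), (A1) and (A3) hold.

With probability at least $1-t\,r!/r^r\to1$, every resample contains a repeated point. Each $\check y_{B_i}(x_0)$ then equals the sum $T_i$ of the responses in $B_i$. Given the data, the variables $(T_i-\sum_{j=1}^ry_j)/\sqrt r$ are iid and centered, with variance at most $1$. By the Lindeberg central limit theorem, their conditional law tends almost surely to $N(0,1/3)$.

Since $t\to\infty$, the empirical law of the $m_i/\sqrt r$ tends to $N(0,1/3)$ in probability. Also $|o_j|\le1$ off $G$. Thus $C_{\alpha/2}\to-\infty$ and $C_{1-\alpha/2}\to+\infty$ in probability, and the coverage tends to $1$.

**4.3.3 Unbounded noise density** Choose a compactly supported noise density such that, for some $u_-<u_+$ and all small $|z|$,

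$$H(u_-+z)=\frac\alpha2+z,\qquad H(u_++z)=1-\frac\alpha2+\operatorname{sgn}(z)\sqrt{|z|}.$$

A translation makes its mean zero. Let $b=r^{-\gamma}$ and $\check y_Z(x)=b\,\phi(x-x_0)$. Then $|\eta_r|\le b$ everywhere and $m_i=0$, so (A0), (A2) and (A3) hold.

Put $\rho=\sqrt{(\log r)/r}$. Off $G_{x_0}$ we have $o_j=\epsilon_j$ for all $j$. By (2.2), outside an event of probability $\mathcal O(r^{-2})$, both quantiles satisfy $|H(C_\tau)-\tau|\le\rho$. For large $r$ this gives $|C_{\alpha/2}-u_-|\le\rho$ and $|C_{1-\alpha/2}-u_+|\le\rho^2$. Since $\eta_r(x_0)=-b$,

$$\Pi=1-\alpha+\sqrt{b+\mathcal O(\rho^2)}+\mathcal O(b+\rho).$$

Both $b$ and $\rho$ are $o(\sqrt b)$. The coverage error is therefore asymptotic to $r^{-\gamma/2}$, which contradicts (3.3). This completes the proof of Theorem 4.3. ∎

## 5 Application to anomaly detection

The detector of [6, Algorithm 2] flags $(x_0,y_0)$ when $y_0$ lies outside the prediction interval. Under (A0)–(A3), its false alarm probability at $x_0$ is $\alpha+\mathcal O(r^{-\gamma})$. Under (A0) alone, this probability can tend to $1$, by Section 4.3.1. Using the modified interval restores the value $\alpha+o(a_r(\gamma))$.

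## 6 Conclusions

The coverage rate claimed in [6] does not follow from a mean square error bound at fixed inputs. It does hold, without the iterated logarithm, when the noise density is bounded and the error bound extends to resamples and training inputs as in (A2) and (A3). It also holds under the original assumptions for a modified interval. In both cases the bootstrap terms need only be small, and their distribution plays no part.

## A General results

The first lemma is deterministic, and is the only one needed for Theorems 4.1 and 4.2.

**LEMMA A.1.** *Let $u_k,v_k\in[0,1]$ for $1\le k\le n$, and suppose that every interval of length $\ell$ contains a fraction at most $\ell+D$ of the $u_k$. Let $\tau\in(0,1)$, let $Q$ be a $\tau$-quantile of the $v_k$, and let $N$ be the fraction of indices with $|v_k-u_k|>|u_k-\tau|$. Then*

$$|Q-\tau|\le2(N+D).$$

*Proof.* After a reflection about $1/2$, we may assume $Q>\tau$. A fraction at least $1-\tau$ of the indices have $v_k\ge Q$. For each of them, either $u_k\ge(\tau+Q)/2$, or $u_k$ is strictly closer to $\tau$ than to $v_k$ and is counted in $N$. Hence

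$$1-\tau\le\Big(1-\frac{\tau+Q}2+D\Big)+N,$$

which rearranges to the claim. ∎

The second lemma shows that Theorem 4.1 covers a standard non-parametric method at its usual rate.

**LEMMA A.2.** *Let the inputs be supported on $[0,1]^d$, with density bounded away from zero there, and let $x_0\in[0,1]^d$. Suppose that $|\psi(x)-\psi(x')|\le M\|x-x'\|^p$ with $0<p\le1$. Define*

$$\check y_Z(x)=\frac{\sum_lK_ly_l}{\max\{1,\sum_lK_l\}},\qquad K_l=\Big(1-\frac{\|x-x_l\|}{b}\Big)_+,\qquad b=r^{-1/(2p+d)}.$$

*Then (A0), with convergence in mean square, (A2) and (A3) hold for $\gamma=p/(2p+d)$.*

*Proof.* Continuity is clear. Let $x$ be either a fixed point of the cube or the training input $x_j$. In the latter case, condition on $x_j$ throughout. Let $n_l$ be the multiplicity of the $l$th training pair, which is $1$ for $R(r)$ and multinomial for a resample. In both cases $\mathbb En_l=1$, $\mathbb En_l^2\le2$ and $\mathbb En_kn_l\le1$ for $k\ne l$. The $K_l\in[0,1]$ are independent of one another and of the multiplicities.

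Put $W=\sum_ln_lK_l$. Then $\mu=\mathbb EW\ge c\,rb^d=c\,r^{2\gamma}$, with $c>0$ independent of $x$. Also $\mathbb E\sum_l(n_lK_l)^2\le2\mu$ and $\operatorname{Var}W\le2\mu$. The event $\Lambda=\{W<\mu/2\}$ thus has probability at most $8/\mu$.

Take $r$ so large that $\mu\ge2$. The weights $w_l=n_lK_l/\max\{1,W\}$ sum to at most $1$, and to exactly $1$ off $\Lambda$. Therefore

$$\Big|\sum_lw_l\psi(x_l)-\psi(x)\Big|\le Mb^p+\mathbf 1_\Lambda\sup_{[0,1]^d}|\psi|,\qquad\mathbb E\sum_lw_l^2\le\Pr\{\Lambda\}+\frac{4}{\mu^2}\cdot2\mu\le\frac{16}\mu.$$

The inputs and multiplicities are independent of the noise, so

$$\mathbb E\Big[\Big(\sum_lw_l\epsilon_l\Big)^2\,\Big|\,\epsilon_j\Big]\le\frac{16(\sigma^2+\epsilon_j^2)}{\mu}.$$

Since $b^p=r^{-\gamma}$, the mean square error at $x$ given $\epsilon_j$ is $\mathcal O(r^{-2\gamma})(1+\epsilon_j^2)$, uniformly in $x$. Taking $R(r)$ at a fixed $x$ gives (A0), a resample at $x_0$ gives (A2), and $R(r)$ at $x_j$ gives (A3). ∎
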